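# Calibrated Jackknife Adjustment for Many Covariates in Randomized Trials: A Sharp Factor-of-Two Bound on Variance Underestimation

Claude

*Autonomous unpublished manuscript*

**Abstract.** Jackknife score-based adjustment (JASA) uses generalized linear models to adjust for $p$ covariates in a trial of size $n$. Its calibrated version, JASA-cal, was stated to give valid Wald intervals when $p=o(n^{2/3})$. We determine how much of this guarantee is attainable as $p\to\infty$. We assume Bernoulli randomization, bounded outcomes with nondegenerate noise, bounded and well-conditioned covariates, and bounded population linear predictors. We allow $p=o(n)$ for links with bounded curvature and slope bounded above and below, and $p=o(n^{2/3})$ for logistic and log-linear models. Under these conditions JASA-cal is asymptotically normal and no less efficient than the difference in means, however collinear its two predictions are. Its variance estimator, however, omits a term. The ratio of asymptotic to estimated variance is at most two in the limit. Along every admissible sequence of dimensions, we construct trials with binary outcomes and zero average effect in which the ratio tends to any prescribed number in $(1,2)$. The worst-case asymptotic coverage of the nominal 95% interval over this class is therefore $2\Phi(1.96/\sqrt2)-1\approx83.4\%$, however slowly $p$ diverges. We also give a necessary and sufficient condition for the usual asymptotics and a consistent variance estimator.

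**Keywords:** Randomized Trials, Covariate Adjustment, Jackknife, Calibration, Lower Bounds

## 1 Introduction

Adjustment for baseline covariates is a standard way to sharpen the estimate of an average treatment effect (ATE). With few covariates, a linear model fitted in each arm cannot lose asymptotic efficiency relative to the difference in means [1]. A generalized linear model (GLM) [2] can. Cohen and Fogarty [3] therefore proposed a calibration step, in which the outcome is regressed in each arm on the predictions for both arms.

When $p$ is large, fitted GLMs also introduce bias. Zhao et al. [4] remove it by jackknifing the score equations. They calibrate the resulting leave-one-out predictions and recommend this estimator, JASA-cal, unless $p/n$ is very small; see [5] for an independent discussion. Propositions 2 and 3 of [4] state that JASA-cal is asymptotically normal, with a consistent variance estimator, when $p=o(n^{2/3})$. The extension to $p=o(n)$ is left open.

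The argument in [4] treats the two predictions as fixed covariates. This is delicate when they are nearly collinear, as they are when treatment has little effect. Bannick et al. [6] exclude collinearity by assumption, and [4] guards against it numerically only for small $p$.

We show that the problem persists in a different form for large $p$. Each prediction carries noise of size $\sqrt{p/n}$. If the population predictions differ by a comparable amount, calibration can multiply their difference by $\sqrt{n/p}$. A degenerate $U$-statistic that was negligible before calibration then contributes at first order, and the variance estimator captures only part of it.

### Main contributions

Results (1)–(3) hold under Assumptions 1–2 below. These require boundedness, nondegenerate noise, a well-conditioned design and $p\to\infty$. They also require $p=o(n)$ or $p=o(n^{2/3})$, depending on the link.

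1. **A lower bound.** Take any admissible sequence $p$, a link that is logistic on $[-2,2]$, and any $\omega\in(1,2)$. There are trials with zero ATE in which the Wald statistic of JASA-cal converges to $\mathcal N(0,\omega)$ (Proposition 4). Thus Propositions 2 and 3 of [4] cannot both hold as stated, and slower growth of $p$ does not restore them.
2. **A matching upper bound.** With no condition on collinearity, JASA-cal is asymptotically normal and no less efficient than the difference in means. Its asymptotic variance is at most twice the estimated one (Proposition 1). Multiplying the standard error by $\sqrt2$ suffices, and no smaller constant does (Corollary 1).
3. **Valid inference.** We characterize when the usual asymptotics hold (Proposition 2). We also give a consistent variance estimator that needs no further model fits (Proposition 3).

A single-covariate example shows that $p\to\infty$ cannot be dropped from the upper bound (Proposition 5).

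Several ingredients have precedents. For linear working models, quadratic terms in the variance of bias-corrected estimators are studied in [7,8]. There they matter when $p$ is proportional to $n$, whereas calibration makes them matter at every growth rate. Our variance correction has the same cross-product form as that for jackknife estimators with many instruments [9]. Covariances between leave-one-out summands appear in [10], and we use the martingale approach of Hall [11] to degenerate $U$-statistics. In fixed dimension, regression on leave-one-out predictions is known to give non-normal $t$-statistics for the coefficient of the prediction [12,13].

The main technical step is a linearization of the nonlinear jackknife predictions whose error remains negligible after multiplication by $\sqrt{n/p}$.

### Notation

Let $Z=(1,X^\top)^\top$, $d=p+1$ and $\alpha=d/n$. The matrix $\mathbb Z$ has rows $Z_i^\top$, and $\mathbb P_n$ is the sample average. We write $\Sigma=\mathbb E[ZZ^\top]$ and $\hat\Sigma=\mathbb P_n[ZZ^\top]$. The Euclidean and operator norms are $\|\cdot\|$, and the Frobenius norm is $\|\cdot\|_F$. The inverse link $g$ acts on vectors coordinatewise. The standard normal distribution function is $\Phi$.

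### Organization

Section 2 defines the estimator. Section 3 gives its limit distribution, and Section 4 gives the lower bounds. Section 5 discusses limitations. All proofs are in the appendices.

## 2 Setup and a Review of JASA-cal

We observe i.i.d. units $O_i=(X_i,T_i,Y_i)$ with $Y=Y(T)$. The treatment $T\sim\mathrm{Bernoulli}(\pi_1)$ is independent of $(X,Y(0),Y(1))$. The probability $\pi_1=1-\pi_0\in(0,1)$ and the link $g$ are fixed, while the rest of the law may depend on $n$.

The target is $\tau=\mathbb E[Y(1)-Y(0)]$, and the true outcome regression is $\mu_t=\mathbb E[Y(t)\mid X]$. The working model may be misspecified. Its coefficient $\beta_t$ solves
$$\mathbb E\big[Z\{Y(t)-g(Z^\top\beta_t)\}\big]=0.\tag{1}$$

**Assumption 1.** There is a constant $B$ such that, for $t\in\{0,1\}$ and all large $n$:

(i) $|Y(t)|\le B$ and $\|Z\|^2\le Bd$;

(ii) the eigenvalues of $\Sigma$ lie in $[1/B,B]$, and so do those of $\hat\Sigma$ with probability tending to one;

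(iii) equation (1) has a solution with $|Z^\top\beta_t|\le B$ almost surely;

(iv) $\mathrm{var}\{Y(t)\mid X\}\ge1/B$.

**Assumption 2.** The link is twice continuously differentiable with $g'>0$, and $p\to\infty$. In addition, either

(a) $p=o(n)$ and $g'$, $1/g'$ and $|g''|$ are bounded on $\mathbb R$, or

(b) $p=o(n^{2/3})$.

*Remark 1.* Case (b) includes the logistic and exponential inverse links. After enlarging $B$, the condition on $\hat\Sigma$ follows from the others if $p\log p=o(n)$ [14]. It also follows if $p=o(n)$ and $Z$ has bounded sub-Gaussian norm, since then $\|\hat\Sigma-\Sigma\|=O_{\mathbb P}(\sqrt\alpha)$ [15, Theorem 4.7.1]. Compared with [4], we add bounds on the outcome, its conditional variance, the linear predictor and, in case (a), $g''$. We assume no convergence rate for any fitted coefficient.

Put
$$I_t=\frac{\mathbb 1\{T=t\}}{\pi_t},\qquad Y_t^\dagger=I_tY,\qquad \xi=I_1-I_0,\qquad \nu=\mathbb E\xi^2=\frac1{\pi_0\pi_1}.$$
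The jackknife score equations of [4] define $\hat\beta_t^{(-i)}$ by
$$\frac1{n-1}\sum_{j\ne i}Z_jY^\dagger_{t,j}=\frac1n\sum_{l=1}^nZ_l\,g\big(Z_l^\top\hat\beta_t^{(-i)}\big).\tag{2}$$
Let $\hat\mu_{t,i}=g(Z_i^\top\hat\beta_t^{(-i)})$ and $\hat M_i=(1,\hat\mu_{0,i},\hat\mu_{1,i})^\top$. Let $\hat\gamma_t$ be the least squares coefficient of $Y_i$ on $\hat M_i$ in arm $t$, and put $\hat a=\pi_0\hat\gamma_1+\pi_1\hat\gamma_0$. Since $1-I_1=-\pi_0\xi$ and $1-I_0=\pi_1\xi$, JASA-cal and its variance estimator in [4] are
$$\hat\tau=\mathbb P_n\big[\xi(Y-\hat a^\top\hat M)\big],\qquad \hat\sigma^2=\mathbb P_n\big[\xi^2(Y-\hat a^\top\hat M)^2\big]-\hat\tau^2.\tag{3}$$

*Remark 2.* Under our assumptions these quantities are well defined with probability tending to one, so any fallback may be used otherwise. Propositions 1–4 also hold if the sample proportion $\hat\pi_t$ replaces $\pi_t$ in (2), as in the implementation of [4]. Using $\hat\pi_t$ in their final augmented formulas leaves $\hat\tau$ unchanged, because the residuals sum to zero in each arm. It changes $\hat\sigma^2$ by $o_{\mathbb P}(1)$.

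## 3 The Asymptotic Distribution of JASA-cal

### 3.1 A normal limit without conditions on collinearity

Define
$$m_t=g(Z^\top\beta_t),\qquad w_t=g'(Z^\top\beta_t),\qquad \Xi_t=\mathbb E[w_tZZ^\top],\qquad \epsilon_t=Y_t^\dagger-m_t,$$
and $M=(1,m_0,m_1)^\top$. To first order, unit $j$ contributes $k_{t,ij}/n$ to the prediction for unit $i$, where
$$k_{t,ij}=w_{t,i}\,Z_i^\top\Xi_t^{-1}Z_j\,\epsilon_{t,j}.$$
Put $k_{ij}=(0,k_{0,ij},k_{1,ij})^\top$. For a coefficient vector $b=(b_\bullet,b_0,b_1)^\top$, let
$$L(b)=\mathrm{var}\{\xi(Y-b^\top M)\},\qquad N(b)=\frac1n\mathbb E\big[(\xi_1b^\top k_{12})^2\big],$$
$$\Delta(b)=\frac1n\mathbb E\big[(\xi_1b^\top k_{12})(\xi_2b^\top k_{21})\big].$$
Least squares adjustment for known $m_0,m_1$ has the oracle variance $\sigma^2_{\rm cal}=\min_bL(b)$. The fitted coefficient $\hat a$ instead tracks
$$a=\operatorname*{argmin}_b\{L(b)+N(b)\}.$$
Write $L,N,\Delta$ for the values at $a$, and set $\sigma_n^2=L+N+\Delta$.

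**Proposition 1.** Under Assumptions 1–2, $\sigma_n^2$ is bounded away from zero and infinity, and the following hold.

(i) $\sqrt n(\hat\tau-\tau)/\sigma_n\xrightarrow{d}\mathcal N(0,1)$.

(ii) $\hat\sigma^2=L+N+o_{\mathbb P}(1)$ and $|\Delta|\le N$. In particular, $\sigma_n^2\le2\hat\sigma^2+o_{\mathbb P}(1)$.

(iii) For every deterministic sequence $b$ with $\|b\|=o(\sqrt{n/p})$,
$$\sigma_n^2\le L+2N\le L(b)+o(1).$$

Let $\bar\mu=\pi_0\mu_1+\pi_1\mu_0$. For $b=(\mathbb E\bar\mu,0,0)^\top$, $L(b)$ is the asymptotic variance of the difference in means. For $b=(0,\pi_1,\pi_0)^\top$, it is the variance $\sigma^2$ given in [4] for uncalibrated JASA. By (iii), calibration does no harm relative to either.

### 3.2 Valid inference

**Proposition 2.** Under Assumptions 1–2, the following are equivalent.

(i) $\sqrt n(\hat\tau-\tau)/\sigma_{\rm cal}\xrightarrow{d}\mathcal N(0,1)$ and $\hat\sigma^2-\sigma^2_{\rm cal}=o_{\mathbb P}(1)$.

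(ii) Some deterministic sequence $b$ satisfies $\|b\|=o(\sqrt{n/p})$ and $L(b)=\sigma^2_{\rm cal}+o(1)$.

They hold in each of these cases:

- the link is the identity;
- both working models are correct;
- $\mu_0=\mu_1$;
- the smallest eigenvalue $\lambda_{\min}$ of the covariance matrix of $(m_0,m_1)$ satisfies $n\lambda_{\min}/p\to\infty$.

Failure thus requires a misspecified nonlinear model, which is the case that calibration was designed for.

The missing term can be estimated. Put
$$\hat W_t=\mathrm{diag}\{g'(Z_i^\top\hat\beta_t^{(-i)})\},\qquad \hat J_t=\hat W_t\mathbb Z(\mathbb Z^\top\hat W_t\mathbb Z)^{-1}\mathbb Z^\top,\qquad D_t=\mathrm{diag}(\xi_iY^\dagger_{t,i}),$$
$$\hat\Delta=\frac1n\mathrm{tr}\big\{(\hat a_0\hat J_0D_0+\hat a_1\hat J_1D_1)^2\big\}.$$

**Proposition 3.** Under Assumptions 1–2, $\hat\Delta-\Delta=o_{\mathbb P}(1)$. Hence
$$\frac{\sqrt n(\hat\tau-\tau)}{(\hat\sigma^2+\hat\Delta)^{1/2}}\xrightarrow{d}\mathcal N(0,1).$$

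## 4 Lower Bounds for Binary Outcomes

In this section $g(u)=1/(1+e^{-u})$ for $|u|\le2$. Let $S$ take the values $-1,0,1$ with probabilities $3/7,3/7,1/7$, and put
$$m_0=g(S\log3)=\tfrac12+\tfrac14S,\qquad h=\mathbb 1\{S=0\}-m_0.$$
Direct calculation gives
$$\mathbb Eh=\mathbb E[Sh]=0,\qquad \mathbb Eh^2=\mathbb E[m_0(1-m_0)]=\tfrac3{14}.\tag{4}$$
Adding a multiple of $h$ to the outcome regression therefore leaves the logistic fit unchanged.

### 4.1 Many covariates

Fix $\theta\in(0,1)$ and $x>0$, and set $\mu_*=(1+\theta)/2$ and $\kappa=(14\nu\mu_*x/3)^{1/2}$. Let $R_1,\dots,R_{p-1}$ be independent random signs, independent of $S$. Take
$$X=\big(S,\ \mathbb 1\{S=0\}R_1,\ \dots,\ \mathbb 1\{S=0\}R_{p-1}\big)^\top,$$
$$\beta_0=(0,\log3,0,\dots,0)^\top,\qquad \beta_1=\beta_0+(16\kappa\sqrt\alpha,\ \delta_n,\ 0,\dots,0)^\top.$$
Here $\delta_n\to0$ is chosen so that $\mathbb Em_1=\mathbb Em_0$. Finally, for large $n$, let
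$$Y(t)\mid X\sim\mathrm{Bernoulli}(m_t+\theta h).$$

**Proposition 4.** Let $\pi_1\in(0,1)$, and let $g$ and the sequence $p$ satisfy Assumption 2. The laws above satisfy Assumption 1 and have $\tau=0$. Moreover,
$$\frac{\sqrt n\,\hat\tau}{\hat\sigma}\xrightarrow{d}\mathcal N(0,\omega),\qquad \omega=1+\frac{\mu_*\theta^2x/(1+x)^2}{1-\theta^2+\theta^2/(1+x)}.\tag{5}$$
One can choose $(\theta,x)$ so that $\omega$ equals any prescribed number in $(1,2)$ while $\lim\sigma_n^2/\sigma^2_{\rm cal}$ exceeds any prescribed constant.

**Corollary 1.** Fix $\pi_1$, $g$ and the sequence $p$ as in Proposition 4. For every $z>0$,
$$\inf\ \liminf_{n\to\infty}\mathbb P\big(|\hat\tau-\tau|\le z\hat\sigma/\sqrt n\big)=2\Phi(z/\sqrt2)-1.$$
The infimum is over all sequences of laws that satisfy Assumption 1 for some $B$.

*Remark 3.* Take a smooth link satisfying the bounds in Assumption 2(a), and let $p=o(n^{2/3})$. The example then meets Assumptions 1–2 of [4]. Their rate condition on the maximum likelihood estimator holds by strong convexity, since the average score at $\beta_t$ has norm $O_{\mathbb P}(\sqrt\alpha)$. Their Propositions 2 and 3 together would give $\omega=1$, contradicting (5). The example does not concern their result for uncalibrated JASA.

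### 4.2 A single covariate

For fixed $p$, no constant multiple of the standard error is safe in general.

**Proposition 5.** Let $X=S$ and $Y(0)=Y(1)\mid S\sim\mathrm{Bernoulli}(m_0+\theta h)$, with $\theta\in(0,1)$. Use the known $\pi_t$ in (2). Then
$$\sqrt n\,\hat\tau/\hat\sigma\xrightarrow{d}G_1+c_\theta/G_2,$$
where $(G_1,G_2)$ is Gaussian with standard margins, $c_\theta>0$, and $c_\theta\to\infty$ as $\theta\to1$. For any fixed critical value, the limiting type I error thus tends to one as $\theta\to1$.

The heavy-tailed term comes from the jackknife itself. Without the jackknife, the calibrated estimator here is post-stratification on $S$ with probability tending to one. The range safeguard in Appendix A of [4] is asymptotically inactive, because the calibrated predictions converge to values in $(0,1)$.

## 5 Conclusions

Under Assumptions 1–2, JASA-cal keeps its normal limit and its no-harm property. The best possible guarantee for its usual variance estimator is a factor of two, at every admissible growth rate of $p$. Adding $\hat\Delta$ restores nominal coverage.

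The results are asymptotic, and we have not studied finite-sample performance. The factor two is a supremum, approached by examples with nearly deterministic outcomes. We do not treat $p$ proportional to $n$, the unmodified logistic link beyond $p=o(n^{2/3})$, or formulation $(\mu)$ of [4], which does not fit a GLM.

## Appendix A: Proofs of the Main Results

Positive constants $c,C$ do not depend on $n$, and $n$ is large enough that $\alpha\le1$. Under Assumptions 1–2, $m_t$ and $\epsilon_t$ are bounded. Also, $w_t$ and the eigenvalues of $\Xi_t$ lie in $[c,C]$.

Call a random vector $\phi=\phi(O)$ *regular* if $\|\phi\|^2\le Cd$ and $\|\mathbb E\phi\phi^\top\|\le C$. Such a vector satisfies $\|\mathbb E[f\phi]\|^2\le C\,\mathbb Ef^2$ for every scalar $f$. We use two lemmas, proved in Appendix B.

**Lemma 1.** Let $\phi,\psi$ be regular vectors of equal dimension with $\mathbb E\psi=0$, and let $q=q(O)$ be bounded. For a deterministic set $\mathcal J\subseteq\{1,\dots,n\}$, put
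$$\Gamma=\mathbb E[q\phi\phi^\top],\qquad\hat\Gamma=\mathbb P_n[q\phi\phi^\top],\qquad V=(nd)^{-1/2}\sum_{j\in\mathcal J}\psi_j.$$

(i) $\mathbb E\|\hat\Gamma-\Gamma\|_F^2\le Cd\alpha$ and $\mathbb E\|(\hat\Gamma-\Gamma)V\|^2\le C\alpha$.

(ii) $\mathbb E\|V\|^2\le C$. For a deterministic vector $v$ and symmetric matrix $A$ of bounded norm, $\mathbb E(v^\top V)^2+\mathrm{var}(V^\top AV)\le C/d$.

(iii) $\mathbb P(|\phi_i^\top V|>u)\le Ce^{-u/C}$ for all $i$ and $u>0$.

**Lemma 2.** Suppose Assumptions 1–2 hold, and use either $\pi_t$ or $\hat\pi_t$ in (2). With probability tending to one, all the equations (2) have unique solutions. Define
$$\rho_{t,i}=\hat\mu_{t,i}-m_{t,i}-\frac1n\sum_{j\ne i}k_{t,ij},\qquad J_t^\circ=\frac1n\mathrm{diag}(w_{t,i})\,\mathbb Z\,\Xi_t^{-1}\mathbb Z^\top.$$
Then $\|\rho_t\|$, $\sum_i\xi_i\rho_{t,i}$ and $\|\hat J_t-J_t^\circ\|_F$ are all $o_{\mathbb P}(\sqrt d)$.

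### Proof of Proposition 1

**Step 1: normalization.** Let $Q=\mathbb E[MM^\top]+n^{-1}\mathbb E[k_{12}k_{12}^\top]$. Conditioning on $T$ and using Assumption 1(iv) shows that the covariance matrix of $(\epsilon_0,\epsilon_1)$ given $X$ has eigenvalues at least $1/B$. Also $\mathbb E(Z_1^\top\Xi_t^{-1}Z_2)^2\asymp d$. Hence
$$c\alpha(b_0^2+b_1^2)\le N(b)=\frac\nu n\mathbb E(b^\top k_{12})^2\le C\alpha(b_0^2+b_1^2).\tag{6}$$

Consider any deterministic $b$ with $b^\top Qb\le C$. By (6) and $|\mathbb E\,b^\top M|\le C$, we have $\|b\|\le C\alpha^{-1/2}$. Thus the eigenvalues of $Q$ are at least $c\alpha$, and
$$\mathbb E(b^\top M)^2\le C,\qquad \mathbb E(b^\top M)^4\le C/\alpha.\tag{7}$$
The stacked vectors
$$\phi=(w_tZ)_{t=0,1},\qquad \psi=\sqrt\alpha\,(b_t\Xi_t^{-1}Z\epsilon_t)_{t=0,1}$$
are regular, and $\mathbb E\psi=0$ by (1). They satisfy $b^\top k_{ij}=\alpha^{-1/2}\phi_i^\top\psi_j$.

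Put $V=(nd)^{-1/2}\sum_{j=1}^n\psi_j$. The $j=i$ term of $\phi_i^\top V$ is at most $C\sqrt\alpha$ in absolute value. Lemma 2 therefore gives
$$b^\top\hat M_i=b^\top M_i+\phi_i^\top V+e_i,\qquad \mathbb P_ne^2=o_{\mathbb P}(1).\tag{8}$$

**Step 2: the calibration coefficients.** Let $q=q(O)$ be bounded, and let $\tilde Y$ be either $0$ or $Y$. We claim that
$$\mathbb P_n[q(\tilde Y-b^\top\hat M)^2]=\mathbb E[q(\tilde Y-b^\top M)^2]+\frac1n\mathbb E[q_1(b^\top k_{12})^2]+o_{\mathbb P}(1).\tag{9}$$
Put $f=\tilde Y-b^\top M$. By (8), it suffices to expand $\mathbb P_n[q(f-\phi^\top V)^2]$ into three terms.

- By (7), $\mathbb P_n[qf^2]$ has variance at most $C/d$.
- We have $\|\mathbb P_n[qf\phi]-\mathbb E[qf\phi]\|^2=O_{\mathbb P}(\alpha)$ and $\|\mathbb E[qf\phi]\|\le C$. The cross term is thus $o_{\mathbb P}(1)$ by Lemma 1(ii).
- By Lemma 1(i)–(ii), $V^\top\hat\Gamma V=\mathbb E[V^\top\Gamma V]+o_{\mathbb P}(1)$. This expectation is the second term in (9).

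This proves (9). Now take $q=I_t$, and let $b$ range over the columns of $Q^{-1/2}$ and their pairwise sums. Polarization gives
$$Q^{-1/2}\mathbb P_n[I_t\hat M\hat M^\top]Q^{-1/2}=\mathbf I+o_{\mathbb P}(1),\qquad Q^{-1/2}\big(\mathbb P_n[I_tY\hat M]-\mathbb E[\mu_tM]\big)=o_{\mathbb P}(1).$$
By Cauchy–Schwarz, $\|Q^{-1/2}\mathbb E[\mu_tM]\|\le B$. Consequently $Q^{1/2}(\hat\gamma_t-Q^{-1}\mathbb E[\mu_tM])=o_{\mathbb P}(1)$.

Since $\mathbb E[\xi^2Y\mid X]=\nu\bar\mu$,
$$L(b)=\nu\,\mathbb E(\bar\mu-b^\top M)^2+\text{a term free of }b.\tag{10}$$
It follows that $a=Q^{-1}\mathbb E[\bar\mu M]$, and so
$$a^\top Qa\le B^2,\qquad Q^{1/2}(\hat a-a)=o_{\mathbb P}(1),\qquad \mathbb P_n\{(\hat a-a)^\top\hat M\}^2=o_{\mathbb P}(1).\tag{11}$$

**Step 3: expansion of the estimator.** For $b$ as in Step 1, Lemma 2 gives
$$\frac1{\sqrt n}\sum_i\xi_ib^\top\hat M_i=\frac1{\sqrt n}\sum_i\xi_ib^\top M_i+n^{-3/2}\sum_{i\ne j}\xi_ib^\top k_{ij}+o_{\mathbb P}(1).$$
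The kernel $\xi_ib^\top k_{ij}$ has conditional mean zero given either argument. Both sums on the right therefore have bounded second moments. Hence $n^{-1/2}\sum_i\xi_iQ^{-1/2}\hat M_i=O_{\mathbb P}(1)$, and (11) lets us replace $\hat a$ by $a$ in $\hat\tau$. With $\ell=\xi(Y-a^\top M)-\tau$,
$$\sqrt n(\hat\tau-\tau)=\frac1{\sqrt n}\sum_i\ell_i-n^{-3/2}\sum_{i\ne j}\xi_ia^\top k_{ij}+o_{\mathbb P}(1).\tag{12}$$

**Step 4: the central limit theorem.** Cauchy–Schwarz gives $|\Delta|\le N$. Assumption 1(iv) gives $L\ge c$, and (11) gives $L+N\le C$. Thus $c\le\sigma_n^2\le C$.

Take $b=a$ in the definition of $\psi$. The stacked vectors $\chi=(\xi\phi,\psi)$ and $\chi'=(\psi,\xi\phi)$ are regular and centered. Put $V_i=(nd)^{-1/2}\sum_{j<i}\chi_j'$. The leading part of (12) is the martingale
$$n^{-1/2}\sum_i(\ell_i-\chi_i^\top V_i),$$
whose variance is $L+(1-1/n)(N+\Delta)$.

Given the first $i-1$ units, $\ell_i-\chi_i^\top V_i$ has conditional variance
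$$\mathbb E\ell^2-2\mathbb E[\ell\chi]^\top V_i+V_i^\top\mathbb E[\chi\chi^\top]V_i.$$
By Lemma 1(ii), this quantity has variance at most $C/d$, and hence so does its average over $i$. The average therefore equals $\sigma_n^2+o_{\mathbb P}(1)$. By (7) and Lemma 1(iii),
$$n^{-2}\sum_i\mathbb E(\ell_i-\chi_i^\top V_i)^4\le C/d\to0.$$
A martingale array is asymptotically standard normal if its conditional variances sum to $1+o_{\mathbb P}(1)$ and the fourth moments of its increments sum to $o(1)$ [16, Section 3.2]. Dividing by $\sigma_n$ proves (i). Part (ii) follows from (i), (11) and (9) with $q=\xi^2$ and $b=a$.

**Step 5: efficiency.** By (10) and the definition of $a$,
$$L(b)+N(b)=L+N+\nu(b-a)^\top Q(b-a)\ge L+N+N(b-a).$$
If $\alpha\|b\|^2\to0$, then $N(b)\to0$ by (6). Since $N(\cdot)^{1/2}$ is a seminorm, $N(b-a)=N+o(1)$. This proves (iii). ∎

### Proof of Proposition 2

Under (ii), Proposition 1(iii) gives $L+2N\le\sigma^2_{\rm cal}+o(1)$. Because $L\ge\sigma^2_{\rm cal}$, the quantities $N$, $\Delta$ and $L-\sigma^2_{\rm cal}$ all tend to zero. This gives (i).

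Conversely, (i) and Proposition 1(ii) force $N\to0$ and $L-\sigma^2_{\rm cal}\to0$. By (6) and $|\mathbb E\,a^\top M|\le B$, the choice $b=a$ satisfies (ii).

By (10), any least squares coefficient of $\bar\mu$ on $M$ minimizes $L(\cdot)$. We bound such a coefficient in each listed case.

For the identity link or correct models, $\mu_t-m_t$ is orthogonal to $M$. So $(0,\pi_1,\pi_0)^\top$ is a minimizer.

Under the eigenvalue condition, the slopes have squared norm at most $B^2/\lambda_{\min}=o(n/p)$. The intercept is then also $o(\sqrt{n/p})$.

If $\mu_0=\mu_1=\mu$, strict monotonicity of $g$ gives $\beta_0=\beta_1$. Write $\eta=Z^\top\beta_0$ and $m=g(\eta)$. By (1), $\mu-m$ is orthogonal to $1$ and $\eta$. Expanding $g$ around $\mathbb E\eta$ gives
$$|\mathbb E[(\mu-m)m]|\le C\,\mathrm{var}(\eta)\le C\,\mathrm{var}(m).$$
The slope of $\mu$ on $m$ is therefore bounded. If $m$ is constant, take the slope to be zero. ∎

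### Proof of Proposition 3

Let $G_{st}=\mathbb E[\xi Y_s^\dagger w_tZZ^\top]$, with sample version $\hat G_{st}$. Since $\mathbb E[\xi\mid X]=0$, replacing $Y_s^\dagger$ by $\epsilon_s$ does not change $G_{st}$. Thus
$$\Delta(b)=\frac1n\sum_{s,t}b_sb_t\,\mathrm{tr}(\Xi_s^{-1}G_{st}\Xi_t^{-1}G_{ts}).\tag{13}$$
By (11), $\sqrt\alpha\,a=O(1)$ and $\sqrt\alpha(\hat a-a)=o_{\mathbb P}(1)$. Lemma 2 and $\|J_t^\circ\|_F=O_{\mathbb P}(\sqrt d)$ then give
$$\hat\Delta=\sum_{s,t}\alpha a_sa_t\,\frac1d\mathrm{tr}(J_s^\circ D_sJ_t^\circ D_t)+o_{\mathbb P}(1).$$
The trace equals $\mathrm{tr}(\Xi_s^{-1}\hat G_{st}\Xi_t^{-1}\hat G_{ts})$. We have $\|G_{st}\|_F\le C\sqrt d$, and Lemma 1(i) gives $\|\hat G_{st}-G_{st}\|_F=o_{\mathbb P}(\sqrt d)$. Comparison with (13) completes the proof. ∎

### Proof of Proposition 4 and Corollary 1

**The assumptions.** Here $w_0=(3+\mathbb 1\{S=0\})/16$, so $w_0S=3S/16$ and $\mathbb E[w_0S]\ne0$. By the implicit function theorem, $\delta_n$ exists for large $n$ and $\delta_n/\sqrt\alpha$ converges.

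Both outcome regressions converge to
$$\mu=m_0+\theta h=(1-\theta)m_0+\theta\,\mathbb 1\{S=0\}.$$
This function takes values in $(0,1)$ and equals $\mu_*$ at $S=0$. By (4), $\mathbb E[Zh]=0$, so $\beta_t$ solves (1) and $\tau=0$.

The vector $Z$ has bounded coordinates and bounded sub-Gaussian norm. The matrix $\Sigma$ is block diagonal, with a fixed positive definite $2\times2$ block and the block $\frac37\mathbf I_{p-1}$. Assumption 1 follows from Remark 1.

**The quadratic terms.** For any bounded $q=q(S,T,Y)$, the matrix $\mathbb E[qZZ^\top]$ is block diagonal with second block $\frac37\mathbb E[q\mid S=0]\,\mathbf I_{p-1}$. Therefore
$$\begin{aligned}\mathbb E[k_{s,12}k_{t,12}]&=\mathrm{tr}\big(\Xi_s^{-1}\mathbb E[\epsilon_s\epsilon_tZZ^\top]\,\Xi_t^{-1}\mathbb E[w_sw_tZZ^\top]\big)\\&=d\,\mathbb E[\epsilon_s\epsilon_t\mid S=0]+O(1),\end{aligned}$$
and
$$\mathrm{tr}(\Xi_s^{-1}G_{st}\Xi_t^{-1}G_{ts})=d\,\mathbb E[\xi Y_s^\dagger\mid S=0]\,\mathbb E[\xi Y_t^\dagger\mid S=0]+O(1).$$

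Reparametrize $b$ by
$$b^\top M=z_1+z_2m_0+z_3\,\frac{m_1-m_0}{\kappa\sqrt\alpha}.$$
For fixed $(z_1,z_2,z_3)$ we have $\sqrt\alpha(b_0,b_1)\to(z_3/\kappa)(-1,1)$. Also $Y_1^\dagger-Y_0^\dagger=\xi Y$ and $Y^2=Y$. By (6) and (13),
$$N(b)\to\frac{\nu^2\mu_*z_3^2}{\kappa^2}=\frac{3\nu}{14}\frac{z_3^2}x,\qquad \Delta(b)\to\frac{\nu^2\mu_*^2z_3^2}{\kappa^2}=\mu_*\frac{3\nu}{14}\frac{z_3^2}x.$$

**The linear term.** By Taylor expansion, $(m_1-m_0)/(\kappa\sqrt\alpha)$ converges to $h$ plus an affine function of $S$. Hence $L(b)+N(b)$ converges coefficientwise to a strictly convex quadratic in $(z_1,z_2,z_3)$, and its minimizer converges too.

By (4), $\mathbb E[\mu(1-\mu)]=\frac3{14}(1-\theta^2)$. After minimizing over $z_1,z_2$, the limit of $L(b)+N(b)$ is
$$\frac{3\nu}{14}\Big\{1-\theta^2+(\theta-z_3)^2+\frac{z_3^2}x\Big\}.$$
The minimum is at $z_3=\theta x/(1+x)$. In units of $3\nu/14$, we obtain
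$$\sigma^2_{\rm cal}\to1-\theta^2,\qquad L+N\to1-\theta^2+\frac{\theta^2}{1+x},\qquad \Delta\to\frac{\mu_*\theta^2x}{(1+x)^2}.$$
Proposition 1 now gives (5). It also follows that
$$\lim\frac{\sigma_n^2}{\sigma^2_{\rm cal}}\ge\frac{\theta^2}{(1+x)(1-\theta^2)}.\tag{14}$$

**Choice of parameters.** Given a target $\omega_0\in(1,2)$, choose $x$ with $1+x/(1+x)>\omega_0$. As $\theta\to1$, $\omega$ tends to $1+x/(1+x)$ and the bound (14) diverges. Fix $\theta$ close enough to one, and then decrease $x$ until $\omega=\omega_0$. This is possible because $\omega\to1$ as $x\to0$, and it only increases the bound (14).

**The corollary.** By Proposition 1, the coverage is $2\Phi(z\sqrt{L+N}/\sigma_n)-1+o(1)$, with $\sigma_n^2\le2(L+N)$. The infimum is therefore at least the stated value. Letting $\omega\uparrow2$ gives equality. ∎

### Proof of Proposition 5

Both arms have the same $w$, $\Xi$ and $\mu=m_0+\theta h$. Let $\hat\beta_t$ solve (2) with the term $j=i$ included. Put $H(S)=wZ^\top\Xi^{-1}Z>0$. The dimension is fixed, so Taylor expansion of the inverse of $\beta\mapsto\mathbb P_n[Zg(Z^\top\beta)]$ gives, uniformly in $i$,
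$$v:=\sqrt n(\hat\beta_1-\hat\beta_0)=\Xi^{-1}n^{-1/2}\sum_j\xi_jY_jZ_j+o_{\mathbb P}(1),$$
$$\hat\mu_{t,i}=g(Z_i^\top\hat\beta_t)-n^{-1}H(S_i)Y_{t,i}^\dagger+O_{\mathbb P}(n^{-3/2}).$$
The intercept coordinate $v_0$ has a centered nondegenerate normal limit, whose variance is bounded uniformly in $\theta$.

Use the equivalent calibration regressors $1$, $\hat\mu_{0,i}$ and
$$\sqrt n(\hat\mu_{1,i}-\hat\mu_{0,i})=u_n(S_i)-n^{-1/2}H(S_i)\xi_iY_i+O_{\mathbb P}(n^{-1}).$$
Here $u_n(S)=wZ^\top v+o_{\mathbb P}(1)$, which is $v_0h/16$ plus an affine function of $S$, up to $o_{\mathbb P}(1)$.

Form the $3\times3$ matrix of values of $1$, $g(Z^\top\hat\beta_0)$ and $u_n$ at $S=-1,0,1$. Its determinant is a fixed nonzero multiple of $v_0$, up to $o_{\mathbb P}(1)$. The matrix and its inverse are therefore $O_{\mathbb P}(1)$. In each arm, the least squares coefficients consequently differ by $o_{\mathbb P}(1)$ from those that reproduce $\mu$ at the three points. The last coefficient is $16\theta/v_0+o_{\mathbb P}(1)$.

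Thus, for a random function $f_n=\mu+o_{\mathbb P}(1)$ on these three points, and uniformly in $i$,
$$\hat a^\top\hat M_i=f_n(S_i)-n^{-1/2}\frac{16\theta}{v_0}H(S_i)\xi_iY_i+o_{\mathbb P}(n^{-1/2}).$$
Substitution in (3) gives
$$\sqrt n\,\hat\tau=\frac1{\sqrt n}\sum_i\xi_i\{Y_i-\mu(S_i)\}+\frac{16\theta\nu\,\mathbb E[H\mu]}{v_0}+o_{\mathbb P}(1),\qquad \hat\sigma^2\xrightarrow{\mathbb P}\frac{3\nu}{14}(1-\theta^2).$$
The bivariate central limit theorem yields the stated limit. Since $\mathbb E[H\mu]\ge\frac3{14}H(0)$ for every $\theta$, we have $c_\theta\to\infty$ as $\theta\to1$. ∎

## Appendix B: Proofs of the Lemmas

### Proof of Lemma 1

(i) The first bound follows from $\mathbb E\|\phi\|^4/n\le Cd\alpha$. For the second, put $A_i=q_i\phi_i\phi_i^\top-\Gamma$. Then $\|A_i\|\le Cd$, $\|\mathbb EA_i^2\|\le Cd$, and
$$(\hat\Gamma-\Gamma)V=(n^3d)^{-1/2}\sum_{i}\sum_{j\in\mathcal J}A_i\psi_j.$$
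Off-diagonal terms from different unordered pairs are orthogonal. Their sum has second moment at most $2n^2\mathbb E\|A_1\psi_2\|^2\le Cn^2d^2$. For the diagonal terms,
$$\|\mathbb E[A_1\psi_1]\|=\|\mathbb E[q(\phi^\top\psi)\phi]\|\le Cd.$$
Their sum thus has second moment at most $C(n^2d^2+nd^3)$. Dividing by $n^3d$ proves the bound.

(ii) The second-moment bounds follow from independence and regularity. Separating diagonal and off-diagonal terms gives
$$\mathrm{var}(V^\top AV)\le\frac{Cnd^2+2n^2\mathbb E(\psi_1^\top A\psi_2)^2}{(nd)^2}\le\frac Cd.$$

(iii) Each term of $\phi_i^\top V$ is bounded by $C\sqrt\alpha$. Given $O_i$, the terms with $j\ne i$ are independent and centered, with total variance at most $C$. Bernstein's inequality applies. ∎

### Proof of Lemma 2

Fix $t$ and omit it where possible. We work on the event $\mathcal E$ that the eigenvalues of $\hat\Sigma$ lie in $[1/B,B]$. This event depends only on $\mathbb Z$. Write $\mathbb E'[\cdot]=\mathbb E[\,\cdot\,\mathbb 1_{\mathcal E}]$. Steps 1–4 treat Assumption 2(a).

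**Step 1: the fitting map.** For a diagonal matrix $U$ with entries in $[\inf g',\sup g']$, put
$$K_U=\mathbb Z(\mathbb Z^\top U\mathbb Z)^{-1}\mathbb Z^\top,\qquad J_U=UK_U.$$
Both have bounded operator norm. The absolute entries and squared row norms of $K_U$ are at most $C\alpha$.

By strong convexity, each $v\in\mathbb R^n$ determines a unique $\eta(v)$ in the column space of $\mathbb Z$ with $\mathbb Z^\top\{g(\eta(v))-v\}=0$. Put $F(v)=g(\eta(v))$. Subtracting two such equations and applying the mean value theorem coordinatewise gives
$$\eta(v)-\eta(v')=K_U(v-v'),\qquad F(v)-F(v')=J_U(v-v').\tag{15}$$
Here $U_{ll}$ is a value of $g'$ between $\eta_l(v)$ and $\eta_l(v')$. In particular, $\eta$ and $F$ are $C$-Lipschitz.

Let $\eta^*=\mathbb Z\beta$, $m=g(\eta^*)$, $W=\mathrm{diag}(w_i)$ and $y=(Y^\dagger_{t,i})_{i\le n}$. The identities $J_UUK_W=UK_W$ and $J_UJ_W=J_U$ imply
$$J_U-J_W=(\mathbf I-J_U)(U-W)K_W.\tag{16}$$

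**Step 2: linearization with no unit deleted.** Put
$$K^\circ=\frac1n\mathbb Z\,\Xi^{-1}\mathbb Z^\top,\qquad \hat\Xi=\mathbb P_n[wZZ^\top],\qquad u=K_W(y-m),\qquad u^\circ=K^\circ(y-m).$$
Then
$$K_W-K^\circ=\frac1n\mathbb Z\,\hat\Xi^{-1}(\Xi-\hat\Xi)\Xi^{-1}\mathbb Z^\top.$$
Let $V$ be as in Lemma 1, with $\psi=\Xi^{-1}Z\epsilon$ and all $n$ indices. We have
$$u^\circ=\sqrt\alpha\,\mathbb ZV,\qquad u-u^\circ=\sqrt\alpha\,\mathbb Z\,\hat\Xi^{-1}(\Xi-\hat\Xi)V.$$
Lemma 1(i) and (iii) give $\mathbb E\|u^\circ\|^2\le Cd$ and
$$\mathbb E'\|J_W-J^\circ\|_F^2+\mathbb E'\|u-u^\circ\|^2+\mathbb E\sum_l(u_l^\circ)^4\le Cd\alpha.\tag{17}$$

Let $r=g(\eta^*+u)-m-Wu$. Since $g'$ and $g''$ are bounded,
$$|r_l|\le C\min(|u_l|,u_l^2)\le C\{(u_l^\circ)^2+|u_l-u_l^\circ|\}.$$
So $\mathbb E'\|r\|^2\le Cd\alpha$. Because $\mathbb Z^\top Wu=\mathbb Z^\top(y-m)$, we have exactly $\eta(y+r)=\eta^*+u$. The Lipschitz property and (17) now give
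$$\mathbb E'\|F(y)-m-J^\circ(y-m)\|^2\le Cd\alpha,\qquad \mathbb E'\|\eta(y)-\eta^*\|^2\le Cd.\tag{18}$$

**Step 3: a deletion inequality.** In this step, expectations are conditional on $\mathbb Z$. The variables $\zeta_j=(\mathbb 1\{T_j=t\},y_j)$ are independent, and each equals $(0,0)$ with probability $\pi_{1-t}$. Let $\zeta^{(i)}$ be $\zeta$ with its $i$th entry set to $(0,0)$. For every nonnegative function $f$,
$$\mathbb Ef(\zeta^{(i)})\le\pi_{1-t}^{-1}\,\mathbb Ef(\zeta).\tag{19}$$

Let $\mathcal R(\zeta)\in\mathbb R^n$ be bounded, and put $\rho_i'=\mathcal R_i(\zeta^{(i)})$. We claim that
$$\mathbb E\|\rho'\|^2+\mathbb E\Big(\sum_i\xi_i\rho_i'\Big)^2\le C\,\mathbb E\|\mathcal R(\zeta)\|^2+C\sum_j\mathbb E\|\mathcal R(\zeta)-\mathcal R(\zeta^{(j)})\|^2.\tag{20}$$
The first term, and the diagonal part of the second, are bounded directly by (19).

For $i\ne j$, put $\rho'_{ij}=\mathcal R_i(\zeta^{(i)})-\mathcal R_i(\zeta^{(i)(j)})$. Each $\xi_i$ is a centered function of $\zeta_i$, whereas $\rho_i'$ and $\rho'_{ij}$ do not depend on $\zeta_i$. Hence
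$$\mathbb E[\xi_i\xi_j\rho_i'\rho_j']=\mathbb E[\xi_i\xi_j\rho'_{ij}\rho'_{ji}].$$
The off-diagonal part is therefore at most $C\sum_{i\ne j}\mathbb E(\rho'_{ij})^2$. Applying (19) to each term and summing over $i$ proves (20).

**Step 4: linearization of the jackknife predictions.** Let $n_t$ be the size of arm $t$, and let $y^{(i)}$ be $y$ with its $i$th entry set to zero. Equation (2) says that
$$\hat\mu_i=F_i\big(s(n_t)\,y^{(i)}\big).$$
Here $s(l)=n/(n-1)$ if $\pi_t$ is used, and $s(l)=n^2\pi_t/\{(n-1)l\}$ if $\hat\pi_t$ is used. Truncate $s(\cdot)$ to $[1/2,2]$, which changes nothing with probability tending to one. With $s=s(n_t)$ and $s_+=s(n_t+1)$,
$$|s_+-s|\le C/n,\qquad \mathbb E(s-1)^2\le C/n,\qquad \|y\|^2\le Cn.$$

We apply (20) to
$$\mathcal R(\zeta)=F(s_+y)-m-J^\circ(y-m).$$
By (18), $\mathbb E'\|\mathcal R(\zeta)\|^2\le C(1+d\alpha)$.

If $T_j\ne t$, then $\zeta^{(j)}=\zeta$. If $T_j=t$, then (15) gives
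$$\mathcal R(\zeta)-\mathcal R(\zeta^{(j)})=\{F(s_+y)-F(sy)\}+y_j(sJ_{U^j}-J^\circ)\mathbf e_j.$$
Here $\mathbf e_j$ is the $j$th coordinate vector, and $U^j$ is the matrix in (15) for the pair $sy$, $sy^{(j)}$. The first term has squared norm at most $C/n$.

By (15), $\|\eta(sy)-\eta(sy^{(j)})\|_\infty\le C\alpha$. So, uniformly in $j$,
$$|U^j_{ll}-W_{ll}|\le C\lambda_l,\qquad \lambda_l=|\eta_l(sy)-\eta_l^*|+\alpha.$$
By (16),
$$\sum_j\|(J_{U^j}-J_W)\mathbf e_j\|^2\le C\sum_l\lambda_l^2\sum_j(K_W)_{lj}^2\le C\alpha\sum_l\lambda_l^2.$$
By (18), $\mathbb E'\sum_l\lambda_l^2\le Cd$. Together with (17) and $\|J^\circ\|_F^2\le Cd$, this gives
$$\sum_j\mathbb E'\|\mathcal R(\zeta)-\mathcal R(\zeta^{(j)})\|^2\le C(1+d\alpha).$$
Since $1+d\alpha=o(d)$, inequality (20) shows that $\|\rho'\|$ and $\sum_i\xi_i\rho_i'$ are $o_{\mathbb P}(\sqrt d)$.

It remains to compare $\rho$ with $\rho'$. Their difference is
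$$\rho_i-\rho_i'=-J^\circ_{ii}m_i+\mathbb 1\{T_i\ne t\}\{F_i(sy)-F_i(s_+y)\}.$$
The first term is a function of $Z_i$ bounded by $C\alpha$. Its norm and its $\xi$-weighted sum are thus $O_{\mathbb P}(\sqrt{d\alpha})$. The second has Euclidean norm at most $C/\sqrt n$, so its weighted sum is at most $C$. This proves both claims about $\rho$.

These claims and $\mathbb E\|u^\circ\|^2\le Cd$ give $\|\hat\mu-m\|^2=O_{\mathbb P}(d)$. Since $|\hat W_{ll}-W_{ll}|\le C|\hat\mu_l-m_l|$, identity (16) yields
$$\|\hat J-J_W\|_F^2\le C\alpha\|\hat\mu-m\|^2=O_{\mathbb P}(d\alpha).$$
With (17), this proves the claim about $\hat J$.

**Step 5: Assumption 2(b).** Replace $g$ by a link that satisfies the bounds in Assumption 2(a) and agrees with $g$ on $[-B-1,B+1]$. This does not change $m$, $w$ or $\Xi$.

Every $v$ in the column space of $\mathbb Z$ satisfies $\|v\|_\infty\le C\sqrt\alpha\|v\|$. For the modified link, (15) and Step 2 therefore give
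$$\max_i\|\eta(sy^{(i)})-\eta^*\|_\infty\le C\alpha+C\sqrt\alpha\big(|s-1|\,\|y\|+\|r\|+\|u-u^\circ\|\big)+\|u^\circ\|_\infty.$$
By Lemma 1(iii) and Step 2, the right side is
$$O_{\mathbb P}\big(\sqrt\alpha\log n+d^{3/2}/n\big)=o_{\mathbb P}(1).$$
With probability tending to one, all fitted linear predictors thus lie where the two links agree, and they solve the original equations. The solutions are unique because $g$ is strictly increasing and $\mathbb Z$ has full column rank. All conclusions therefore transfer to $g$. ∎
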